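# COMPONENT SELECTION IN SPARSE FUNCTIONAL ADDITIVE MODELS WITH LOG-CONCAVE SCORES: A DIMENSION-FREE BOUND ON CONCURVITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Functional principal component scores are uncorrelated, but a nonlinear function of one score can coincide with a function of another. The components of a functional additive model then cannot be selected. We show that log-concavity controls this nonlinear dependence in every dimension. The main result is a reverse Poincaré inequality for an arbitrary log-concave law on a Hilbert space. If a functional has a bounded, $\alpha$-Hölder gradient with $\alpha\le 1/2$, then its derivative in any standardized direction is bounded in $L^2$ by a multiple of the power $\alpha/(1+\alpha)$ of its standard deviation. The exponent is optimal. As a consequence, a suitably tuned and thresholded convex estimator recovers the $s$ active components among $d$ candidates when $s^{12}\log(dn)=o(n)$. This requires log-concave scores with bounded variance inflation factors, negligible error from estimating the active scores, and active components with bounded second-order Sobolev norms and variances bounded away from zero. No compatibility condition, irrepresentability condition or bound on the joint density is assumed. For a fixed model with fully observed curves, polynomial eigenvalue decay and simple active eigenvalues, sample splitting permits $d=o(n/\log^3 n)$ estimated scores.

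**Key words and phrases:** Concurvity, functional principal component analysis, log-concave distribution, reverse Poincaré inequality, selection consistency, triangular transport.

## 1. Introduction

A common way to relate a scalar response to a functional predictor is to regress it on the functional principal component (FPC) scores. Müller and Yao (2008) let each score act through its own nonparametric component. Zhu, Yao and Zhang (2014) allowed most components to vanish, and fitted the model with the COSSO of Lin and Zhang (2006). Sang, Wang and Cao (2020) asked whether the nonzero components can be identified. Building on Huang, Horowitz and Wei (2010), they proposed selecting components by an adaptive group LASSO and then smoothing them. Their theory keeps the number $d$ of scores fixed, and they leave the case of growing $d$ open.

A more basic difficulty lies behind this question. In a linear model, uncorrelated scores form an orthogonal design. In an additive model, zero correlation does not prevent *concurvity*, the cancellation of nonlinear functions of different covariates (Buja, Hastie and Tibshirani (1989)). Sang, Wang and Cao (2020) restrict only the marginal distributions of the scores. Example 1 below shows that no procedure is selection consistent under those conditions alone, so some property of the joint law is needed.

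The literature has mostly assumed the property it needs. High-dimensional analyses impose compatibility or irrepresentability conditions on the additive function spaces (Meier, van de Geer and Bühlmann (2009); Ravikumar et al. (2009); Koltchinskii and Yuan (2010); Tan and Zhang (2019)). Such conditions have been verified for rather special designs. Stone (1985) treats joint densities bounded above and below on a cube, with a constant that deteriorates exponentially in the dimension. Ferrere, Gamboa and Loubes (2026) obtain dimension-free constants when the density bounds are uniform in $d$. Guo and Zhang (2022) treat pairwise Gaussian copulas. In probability theory, the closest results known to us concern polynomials. Carbery and Wright (2001) bound small-ball probabilities under log-concave laws in terms of a norm of the polynomial. Glazer and Mikulincer (2022) bound variances from below for independent coordinates and for $\ell_p$ balls.

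We consider predictors with a log-concave law. This class contains Gaussian processes, Gaussian processes conditioned to be positive or monotone, and series with independent log-concave coefficients in any basis. The scores of such a process can be strongly dependent, and their joint density can vanish on large sets.

The paper contains three contributions.

First, we prove a dimension-free reverse Poincaré inequality, with the optimal exponent, for every log-concave law. For additive functions it bounds each smooth component by the variability of the whole sum. The design enters only through the ordinary variance inflation factors. In this sense, collinearity controls concurvity.

Second, we deduce that a convex program, followed by thresholding, selects the active components with a sample size polynomial in $s$ and logarithmic in $d$. We assume bounded inflation factors, smooth components and a minimal signal strength. To our knowledge, this is the first such guarantee for all log-concave designs.

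Third, we allow the number of estimated FPC scores to grow almost as fast as $n$. This result is for a fixed model with simple active eigenvalues, polynomial eigenvalue decay, and eigenfunctions estimated from a separate sample of fully observed curves. The inactive eigenvalues need not be separated.

Section 2 describes the model and the estimator, and Section 3 states the theory. Section 4 gives examples that delimit the results, Section 5 treats estimated scores, and Section 6 lists what remains open. All proofs are in the Supplementary Material at the end.

## 2. Model and Estimation Method

### 2.1. Sparse functional additive model

Let $X(t)$ be a centered square integrable process, with covariance operator $\mathcal K$, eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, eigenfunctions $\phi_j$ and scores $\xi_j=\langle X,\phi_j\rangle$. Let $x=(x_1,\ldots,x_d)$ be a vector of working scores. These may be the standardized scores $\xi_j/\sqrt{\lambda_j}$, versions of them based on a separate sample, or scores pooled from several predictors. Put $\zeta_j=\Phi(x_j)$, where $\Phi$ is the standard normal distribution function. We observe $n$ independent copies of $(x,y)$, where

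$$
y=F(x)+r+\epsilon,\qquad F(x)=a+\sum_{j\in S}f_j(\zeta_j). \tag{2.1}
$$

The set $S$ is unknown and has $s\ge1$ elements. We put $f_j=0$ for $j\notin S$. The remainder $r$ accounts for the use of estimated scores, and is zero when the scores are exact.

We write $\mathrm{Var}$, $\mathrm{Cov}$ and $\mathrm{sd}$ for population quantities, and add a subscript $n$ for their empirical versions. For a fitted function, population quantities refer to a new observation, with the function held fixed.

### 2.2. Selection step

Define $J(f)^2=\int_0^1\{(f')^2+(f'')^2\}$. Given a radius $R\ge 1$, let $(\tilde f_1,\ldots,\tilde f_d)$ minimize

$$
\mathrm{Var}_n\Big\{y-\sum_{j=1}^d u_j(\zeta_j)\Big\}
\quad\text{subject to}\quad \sum_{j=1}^d J(u_j)\le R. \tag{2.2}
$$

This is the constrained form of the COSSO, with an equivalent norm. By the representer theorem, it is a group LASSO problem with $d$ groups of size at most $n$, and hence a convex program of polynomial size. Given a threshold $\kappa>0$, set

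$$
\hat S=\{j:\mathrm{sd}_n\{\tilde f_j(\zeta_j)\}>\kappa\}.
$$

### 2.3. Smoothing step

Let $\rho\ge2$ be an integer. Write $\|f\|_{H^\rho}^2=\sum_{k=0}^{\rho}\int_0^1(f^{(k)})^2$ and $\nu=n^{-2\rho/(2\rho+1)}$. The final estimate $\hat F=\hat a+\sum_{j\in\hat S}\hat f_j(\zeta_j)$ minimizes

$$
\frac1n\sum_{i=1}^n\Big\{y_i-b-\sum_{j\in\hat S}u_j(\zeta_{ij})\Big\}^2+\nu\Big(b^2+\sum_{j\in\hat S}\|u_j\|_{H^\rho}^2\Big) \tag{2.3}
$$

over $b$ and the $u_j$.

**Remark:** Selecting first and smoothing afterwards follows Kato (2012) and Sang, Wang and Cao (2020). What is new here is the class of designs for which the selection step is justified.

## 3. Theoretical Properties

A random vector is log-concave if it has a log-concave density on the affine hull of its support. A random element of a Hilbert space is log-concave if all its finite-dimensional continuous linear images are. The class is closed under linear maps and independent sums (Borell (1974)). We use $|\cdot|$ for a Hilbert norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

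**Theorem 1.** *Let $X$ be a log-concave element of a separable Hilbert space, with $\mathrm E|X-\mathrm EX|^2\le1$. Let $0<\alpha\le1/2$, and let $G$ be a differentiable functional such that, for all $v$ and $v'$,*

$$
|\nabla G(v)|\le1,\qquad |\nabla G(v)-\nabla G(v')|\le|v-v'|^\alpha .
$$

*Let $h$ satisfy $\langle u,h\rangle^2\le\mathrm{Var}\langle u,X\rangle$ for all $u$. Then, for an absolute constant $C$,*

$$
\|\langle\nabla G(X),h\rangle\|_2\le C\,[\mathrm{sd}\{G(X)\}]^{\alpha/(1+\alpha)} .
$$

The admissible directions include $h=\sqrt{\lambda_j}\,\phi_j$ for every $j$. The exponent is the one in the interpolation inequality on the real line, so no order is lost in higher dimensions.

The proof moves $X$ a short distance toward each of two random targets. Log-concavity keeps both displaced laws comparable with the law of $X$. The targets are coupled so that their expected difference, *given $X$*, is nearly a fixed multiple of $h$.

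**Assumption A**

The vector $x$ is log-concave, with a nonsingular covariance matrix $\Omega$ whose diagonal entries are at most 2.

Write $V_j=(\Omega^{-1})_{jj}$ and $V=\max_jV_j$. When the scores have unit variance, $V_j$ is the classical variance inflation factor. For the exact FPC scores of one predictor, $V=1$.

**Corollary 1.** *Suppose that Assumption A holds. Let $g_1,\ldots,g_d$ be functions on $\mathbb R$ with $|g_j'|\le a_j$ and $|g_j'(v)-g_j'(v')|\le a_j|v-v'|^{1/2}$, and put $A=\sum_ja_j$. Then, for every $j$ and an absolute constant $C$,*

$$
\mathrm{sd}\{g_j(x_j)\}\le C\,V_j^{1/2}A^{2/3}\Big[\mathrm{sd}\Big\{\sum_{k=1}^dg_k(x_k)\Big\}\Big]^{1/3}.
$$

The bound involves neither $d$ nor the number of nonzero functions. It therefore applies to the error of (2.2), which need not be sparse.

**Assumption B**

The error $\epsilon$ is independent of $(x,r)$, and $\mathrm Ee^{u\epsilon}\le e^{\sigma_\epsilon^2u^2/2}$ for all $u$. The remainder satisfies $\mathrm Er^2\le\delta^2$.

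**Assumption C**

(C1) $\sum_{j\in S}J(f_j)\le R$.

(C2) $\mathrm{sd}\{f_j(\zeta_j)\}\ge c_f$ for every $j\in S$.

(C3) $|a|\le L$, and $\|f_j\|_{H^\rho}\le L$ for every $j\in S$.

The constants $\sigma_\epsilon$, $\rho$ and $L$ are fixed. Everything else may vary with $n$, and the stochastic orders below are uniform over the models that satisfy the assumptions. Assume $\log(dn)\le n$, and define

$$
\eta_n=\Big\{\frac{\log(dn)}{n}\Big\}^{1/2},\qquad
\omega_n=V^{1/2}R\Big(\eta_n+\frac{\delta^2}{R^2}\Big)^{1/6}.
$$

**Theorem 2.** *Suppose that Assumptions A, B and (C1) hold. Then:*

*(i) $\max_{j\le d}\mathrm{sd}\{\tilde f_j(\zeta_j)-f_j(\zeta_j)\}=O_p(\omega_n)$.*

*(ii) If also (C2) holds, $\omega_n=o(\kappa)$ and $\kappa\le c_f/2$, then $P(\hat S=S)\to1$.*

In particular, suppose that $V$ and $1/c_f$ are bounded, $R=O(s)$ and $\kappa=c_f/2$. Then selection is consistent whenever

$$
s^{12}\log(dn)=o(n)\qquad\text{and}\qquad s^2\delta\to0 .
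$$

After selection only $s$ coordinates remain, and a second inequality becomes useful. It depends on the dimension, but it is linear in the variance and needs no smoothness. Fix $0<\beta\le1/4$. Let $I_j$ be the interval between the $\beta$ and $1-\beta$ quantiles of $x_j$, and put

$$
\|g\|_{j,\beta}^2=\inf_{c\in\mathbb R}\mathrm E\big[\{g(x_j)-c\}^2\,1\{x_j\in I_j\}\big].
$$

**Proposition 1.** *Suppose that Assumption A holds, $|S|=s$, and each $g_k(x_k)$ is square integrable. Then, for $j\in S$ and a constant $C_\beta$ that depends only on $\beta$,*

$$
\|g_j\|_{j,\beta}^2\le C_\beta\,s^2V_j\,\mathrm{Var}\Big\{\sum_{k\in S}g_k(x_k)\Big\}.
$$

**Theorem 3.** *Suppose that the conditions of Theorem 2(ii) and (C3) hold, and that $s\log n=o(n^{1/(2\rho+1)})$. Then:*

*(i) $\|\hat F(x)-F(x)\|_2^2=O_p(sn^{-2\rho/(2\rho+1)}+\delta^2)$.*

*(ii) $\max_{j\in S}\|(\hat f_j-f_j)\circ\Phi\|_{j,\beta}^2=O_p\{s^2V(sn^{-2\rho/(2\rho+1)}+\delta^2)\}$.*

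The first term in (i) is the minimax rate for independent covariates when $S$ is known (Stone (1985); Raskutti, Wainwright and Yu (2012)).

## 4. Examples

**Example 1 (zero correlation is not enough).** Let $N$ be standard normal, and let $B$ be an independent symmetric sign. Take $\lambda_1>\lambda_2>0$ and smooth orthonormal $\phi_1,\phi_2$, and set

$$
X=\sqrt{\lambda_1}\,N\phi_1+\sqrt{\lambda_2}\,BN\phi_2 .
$$

The scores are uncorrelated and $\zeta_1,\zeta_2$ are uniform, but $\cos(2\pi\zeta_1)=\cos(2\pi\zeta_2)$. The model with this component on $S=\{1\}$ and the model with it on $S=\{2\}$ therefore generate the same data. With Gaussian errors and sufficiently dense sampling, both satisfy Assumptions A–C of Sang, Wang and Cao (2020). Their selection theorem thus needs an additional condition on the joint law.

**Example 2 (the exponent in Theorem 1 is optimal).** Let $X$ be standard normal, $h=1$ and $G(v)=k^{-1-\alpha}\sin(kv)/2$, with $k\ge1$. The hypotheses of Theorem 1 hold. As $k\to\infty$, we have $\|G'(X)\|_2\asymp k^{-\alpha}$ and $\mathrm{sd}\{G(X)\}\asymp k^{-1-\alpha}$.

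**Example 3 (log-concave scores can be nearly concurve).** Let $\psi(v)=(1+v^2)^{1/2}$. Let $N_1,\ldots,N_k$ be independent with density proportional to $e^{-\psi}$, and let $E$ be an independent standard exponential variable. Put $T=\sum_j\psi(N_j)+E$. The joint density of $(T,N_1,\ldots,N_k)$ is proportional to

$$
e^{-t}\,1\Big\{t>\sum_j\psi(v_j)\Big\},
$$

so it is log-concave. By symmetry, the coordinates are uncorrelated.

Let $(x_0,\ldots,x_k)$ be the standardized coordinates, and let $b=\mathrm{sd}(T)\asymp\sqrt k$. Take $g_0(x_0)=x_0$ and $g_j(x_j)=-\psi(N_j)/b$ for $j\ge1$. Then

$$
\mathrm{sd}\{g_0(x_0)\}=1,\qquad A\asymp\sqrt k,\qquad
\mathrm{sd}\Big\{\sum_{j=0}^kg_j(x_j)\Big\}=\frac1b\asymp\frac1{\sqrt k}.
$$

Hence no dimension-free bound of the form $A^{1-\theta}\mathrm{sd}^{\theta}$ holds in Corollary 1 with $\theta>1/2$, however many derivatives are bounded. Likewise, the factor $s^2$ in Proposition 1 cannot be replaced by $o(s)$.

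The example also shows that the smallest $k$-sparse eigenvalue of the additive design can be $O(1/k)$. The usual derivation of a restricted eigenvalue condition requires $k$ times this eigenvalue to be large relative to $s$ (Bickel, Ritov and Tsybakov (2009)). That route is therefore not available uniformly over log-concave designs.

## 5. Application to Estimated Scores

Suppose that an auxiliary sample of $n$ fully observed, centered curves is available, for instance from splitting the data. Let $(\hat\lambda_j,\hat\phi_j)$ be the eigenpairs of its empirical second moment operator $\hat{\mathcal K}$. For the regression sample, use

$$
x_j=\langle X,\hat\phi_j\rangle/\hat\lambda_j^{1/2},\qquad j=1,\ldots,d .
$$

Given the auxiliary sample, these scores are linear in $X$. They are therefore log-concave whenever $X$ is, however inaccurate the $\hat\phi_j$ may be. Let $\Omega$ be their conditional covariance matrix, and put $N_d=\sum_k\lambda_k/(\lambda_k+\lambda_d)$.

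**Theorem 4.** *Let $X$ be a fixed centered log-concave process. Suppose that $\lambda_d>0$ and $N_d\log^3n=o(n)$. Then:*

*(i) $\|\Omega-I\|_{\rm op}=o_p(1)$.*

*(ii) Let $y=a+\sum_{j\in S}f_j\{\Phi(\xi_j/\sqrt{\lambda_j})\}+\epsilon$ be a fixed model with $S\subset\{1,\ldots,d\}$, where $\epsilon$ is centered, sub-Gaussian and independent of $X$. For each $j\in S$, suppose that $\lambda_j$ is simple, $f_j\in H^\rho$, and the $j$th summand has positive variance. Take $R=\log n$ and $\kappa=1/\log n$. Then $P(\hat S=S)\to1$, and*

$$
\|\hat F(x)-\mathrm E(y\mid X)\|_2^2=O_p(n^{-2\rho/(2\rho+1)}).
$$

If $\lambda_j\asymp j^{-b}$ with $b>1$, then $N_d\asymp d$, so every $d=o(n/\log^3n)$ is allowed. The inactive scores need not be estimated consistently.

## 6. Conclusion

Uncorrelated scores do not by themselves identify the components of a functional additive model. Uncorrelated log-concave scores do, and for smooth components the stability bound is the same in every dimension. This makes a convex selection method valid without a separate assumption on nonlinear dependence. Theorem 1 does not use additivity, so it may also be useful for other functional regression models.

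Several points remain open. The exponent in Theorem 1 is sharp, but the best exponent in Corollary 1 is only located between $1/3$ and $1/2$. The best factor in Proposition 1 lies between $s$ and $s^2$. We do not claim that the power $s^{12}$ is optimal, and our constants are not intended for numerical use. Finally, Theorem 3 requires a minimal signal strength, and its componentwise bound excludes the tails of each score.

## Supplementary Material

### S1. Standard facts

We use the following known results. Here $c$ and $C$ are absolute constants.

**(F1)** Let $W$ be a real log-concave variable with mean zero and variance one. Its density is at most 1, and $P(W\ge0)\ge1/e$ (Lovász and Vempala (2007)). Its density at the $u$-quantile is at least $c\min(u,1-u)$, and $\mathrm{Var}\,g(W)\le12\,\mathrm Eg'(W)^2$ for Lipschitz $g$ (Bobkov (1999)).

**(F2)** If $X$ is log-concave in a Hilbert space, then $\|\,|X|\,\|_q\le Cq\,\|\,|X|\,\|_2$ for $q\ge2$ (Borell (1974)).

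**(F3)** Let $v_1,\ldots,v_n$, with $n\ge2$, be independent copies of a Hilbert-valued $v$ with $\|\mathrm E\,v\otimes v\|_{\rm op}\le1$. Put $b_n=n^{-1}\log n\;\mathrm E\max_i|v_i|^2$. Then

$$
\mathrm E\Big\|\frac1n\sum_iv_i\otimes v_i-\mathrm E\,v\otimes v\Big\|_{\rm op}\le C(b_n^{1/2}+b_n).
$$

This is the inequality of Rudelson (1999), applied after symmetrization in the span of the $n$ vectors; see also Oliveira (2010).

### S2. Proof of Theorem 1

Call a map $T:\mathbb R^k\to\mathbb R^k$ *increasing triangular* if it is $C^1$, each $T_i$ depends only on the first $i$ coordinates, and $\partial_iT_i>0$. The following lemma is the calculation behind Knothe's (1957) proof of the Brunn–Minkowski inequality and McCann's (1997) displacement convexity.

**Lemma 1.** *Let $p$ and $q$ be positive continuous densities, and let $T$ be an increasing triangular diffeomorphism that carries $p$ to $q$. Let $X\sim p$, $Y=T(X)$ and $X_t=(1-t)X+tY$, where $0<t<1$. Put*

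$$
\Gamma=\log p(X_t)-(1-t)\log p(X)-t\log p(Y).
$$

*Then, for every measurable $H\ge0$,*

$$
\mathrm E\big[H(X_t)\,e^{\Gamma}\{p(Y)/q(Y)\}^t\big]\le\mathrm EH(X).
$$

*Proof.* The map $T_t=(1-t)\mathrm{id}+tT$ is increasing triangular, and hence injective. The arithmetic–geometric mean inequality, applied to its diagonal derivatives, gives

$$
\det\nabla T_t(v)\ge\{\det\nabla T(v)\}^t=\{p(v)/q(Tv)\}^t .
$$

Insert this bound and the definition of $\Gamma$ into $\int Hp\ge\int H(T_tv)\,p(T_tv)\det\nabla T_t(v)\,dv$. ∎

Step 2 below uses the lemma to obtain a transport inequality, in the manner of Talagrand (1996) and Bobkov and Ledoux (2000). Conditioning on a noisy Gaussian observation is the device behind stochastic localization (Eldan (2013)).

**Reductions.** Translate so that $\mathrm EX=0$. It suffices to work in $\mathbb R^m$. Indeed, let $P_m$ be finite-rank orthogonal projections increasing to the identity. The triple consisting of $P_mX$, $P_mh$ and the restriction of $G$ satisfies the hypotheses. Both sides of the conclusion converge, because $G$ is Lipschitz and $\nabla G$ is bounded and continuous.

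By the same argument, we may replace $(X,h)$ by $(1+m\varepsilon^2)^{-1/2}(X+\varepsilon N,h)$, with $N$ an independent standard normal vector, and let $\varepsilon\to0$ at the end. Thus we assume that the density $p$ of $X$ is log-concave and is a Gaussian convolution.

Write $\sigma=\mathrm{sd}\{G(X)\}$, so that $\sigma\le1$, and write $|u|_\Sigma=\mathrm{sd}\langle u,X\rangle$. Fix $\tau\ge1$.

**Step 1: two target densities.** Define

$$
w(v)=\exp\{-\tau(|v|-16)_+^2\},\qquad q_0=wp\Big/\int wp .
$$

Then $q_0$ is log-concave, $q_0\ge p$ on $\{|v|\le16\}$, and $\int wp\ge255/256$. Let $m_0$ be the mean of $q_0$, and let $X'$ be an independent copy of $X$. The density bound in (F1) gives $\mathrm E|\langle u,X-X'\rangle|\ge|u|_\Sigma/4$. By the triangle and Cauchy–Schwarz inequalities,

$$
\begin{aligned}
\int|\langle u,v-m_0\rangle|\,q_0(v)\,dv
&\ge\tfrac12\,\mathrm E\big[|\langle u,X-X'\rangle|\,1\{|X|\le16,\ |X'|\le16\}\big]\\
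&\ge\tfrac12\big(\tfrac14-\tfrac18\big)|u|_\Sigma=|u|_\Sigma/16 .
\end{aligned}
$$

Consequently the smooth function

$$
u\mapsto\int\log\cosh\langle u,v-m_0\rangle\,q_0(v)\,dv-\langle u,h\rangle/32
$$

is at least $|u|_\Sigma/32-\log2$, and has a minimizer $u_*$. Put $\chi(v)=\tanh\langle u_*,v-m_0\rangle$. The first-order condition is $\int\chi(v)(v-m_0)q_0(v)\,dv=h/32$. Define the density

$$
q_1=\Big\{1+\tfrac14\Big(\chi-\int\chi q_0\Big)\Big\}q_0 .
$$

Then

$$
\int v\,(q_1-q_0)(v)\,dv=\frac h{128},\qquad \frac12\le\frac{q_1}{q_0}\le\frac32,\qquad q_\ell\le2wp\quad(\ell=0,1). \tag{S.1}
$$

**Step 2: the coupling.** Let $\gamma$ be the $N(0,\tau^{-1}I_m)$ density, and define densities on $\mathbb R^{2m}$ by

$$
\pi_\ell(z,v)=\gamma(z-v)\,q_\ell(v),\qquad \ell=0,1 .
$$

Write $\bar\pi_\ell(z)$ for the marginal density of $z$, and $q_\ell(v\mid z)$ for the conditional density of $v$.

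Let $U$ and $U'$ be independent and uniform on $(0,1)^m$. Generate $X\sim p$ from $U'$ by successive conditional quantile functions. Generate each $(Z_\ell,Y_\ell)\sim\pi_\ell$ from $(U,U')$ in the same way, *with the $z$ coordinates first*.

All these quantile maps are $C^1$ diffeomorphisms. For $p$, this follows from the Gaussian convolution. The densities $\pi_\ell$ are positive and $C^1$, and they and their gradients have Gaussian decay, so their conditional distribution functions are $C^1$. The construction has three properties.

(a) $(Z_0,Z_1)$ is a function of $U$, and is therefore independent of $X$.

(b) Given $U$, the vector $Y_\ell$ is the image of $X$ under an increasing triangular diffeomorphism from $p$ to $q_\ell(\cdot\mid Z_\ell)$.

(c) $(Z_1,Y_1)$ is the image of $(Z_0,Y_0)$ under an increasing triangular diffeomorphism from $\pi_0$ to $\pi_1$.

Put $D=(Y_1-Z_1)-(Y_0-Z_0)$, and apply Lemma 1 to (c) with $t=1/2$ and $H=1$. The function $-\log\pi_0(z,v)$ is $\tau|z-v|^2/2$ plus a convex function, so $\Gamma\ge\tau|D|^2/8$. Also $\pi_0/\pi_1\ge2/3$. Hence $\mathrm E\exp(\tau|D|^2/8)\le(3/2)^{1/2}$, and Jensen's inequality gives $\mathrm E|D|^2\le2/\tau$.

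By (a) and (S.1), $\mathrm E(Z_1-Z_0\mid X)=h/128$. We obtain the key relation

$$
\mathrm E(Y_1-Y_0\mid X)=\frac h{128}+\mathrm E(D\mid X),\qquad \mathrm E|D|^2\le\frac2\tau . \tag{S.2}
$$

**Step 3: a short move toward either target changes $G$ little.** Fix $\ell$, and omit it from $Y_\ell$ and $Z_\ell$. Decompose

$$
\iota:=\log\frac{q_\ell(Y\mid Z)}{p(Y)}
=\log\frac{q_\ell(Y)}{p(Y)}+\log\frac{\gamma(Z-Y)}{\gamma(Z)}+\log\frac{\gamma(Z)}{\bar\pi_\ell(Z)}
=:\iota_1+\iota_2+\iota_3 .
$$

By (S.1), $\iota_1\le\log2$. Also $\mathrm Ee^{\iota_3}=1$. The vector $W=\sqrt\tau\,(Z-Y)$ is standard normal and independent of $Y$, and $\iota_2=\tau|Y|^2/2+\sqrt\tau\langle W,Y\rangle$. Using $|Y|^2\le512+2(|Y|-16)_+^2$ and $q_\ell\le2wp$, we find

$$
\mathrm Ee^{\iota_2/2}=\mathrm Ee^{3\tau|Y|^2/8}\le2e^{192\tau}.
$$

Markov's inequality now yields

$$
P(\iota>400\tau)\le P(\iota_2>388\tau)+P(\iota_3>2\tau)\le3e^{-2\tau}. \tag{S.3}
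$$

This bound does not involve the dimension $m$.

Take $t=1/(400\tau)$ and $X_t=(1-t)X+tY$. Apply Lemma 1 to (b), conditionally on $U$, with $H=\{G-\mathrm EG(X)\}^2$. Log-concavity of $p$ gives $\Gamma\ge0$, so $\mathrm E\{H(X_t)e^{-t\iota}\}\le\sigma^2$. Therefore

$$
\mathrm E\big[H(X_t)\,1\{\iota\le400\tau\}\big]\le e\sigma^2 .
$$

On the complementary event, use $|G(X_t)-G(X)|\le t|Y-X|$. By (F2) and $q_\ell\le2p$, we have $\mathrm E|Y-X|^4\le C$. Together with (S.3) and the Cauchy–Schwarz inequality, this gives

$$
\|G(X_t)-G(X)\|_2\le3\sigma+Ct\,e^{-\tau/2}. \tag{S.4}
$$

**Step 4: linearization.** The Hölder condition implies

$$
|G(X_t)-G(X)-t\langle\nabla G(X),Y-X\rangle|\le t^{1+\alpha}|Y-X|^{1+\alpha}.
$$

The right side has $L^2$ norm at most $Ct^{1+\alpha}$. Combining this with (S.4) and dividing by $t$, we get

$$
\|\langle\nabla G(X),Y_\ell-X\rangle\|_2\le C(\sigma\tau+\tau^{-\alpha}),\qquad\ell=0,1 .
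$$

Subtract the two inner products and take the conditional expectation given $X$. By (S.2), $|\nabla G|\le1$ and $\alpha\le1/2$,

$$
\|\langle\nabla G(X),h\rangle\|_2\le C(\sigma\tau+\tau^{-\alpha}+\tau^{-1/2})\le 2C(\sigma\tau+\tau^{-\alpha}).
$$

Choose $\tau=\sigma^{-1/(1+\alpha)}\ge1$, or let $\tau\to\infty$ if $\sigma=0$. ∎

### S3. Proof of Corollary 1

By a limiting argument, assume that every $a_k$ is positive. Put $B_k=\{a_k/(2A)\}^{1/2}$, $B=\mathrm{diag}(B_k)$ and $X=Bx$. Then $\sum_kB_k^2=1/2$, so $\mathrm E|X-\mathrm EX|^2\le1$. Define $G(v)=(2A)^{-1}\sum_kg_k(v_k/B_k)$. We have

$$
|\nabla G(v)|^2\le\sum_kB_k^2\le1,\qquad
|\nabla G(v)-\nabla G(v')|^2\le\sum_kB_k|v_k-v_k'|\le|v-v'| .
$$

Let $e_j$ be the $j$th coordinate vector, and take $h=V_j^{-1/2}Be_j$. By the Cauchy–Schwarz inequality, $\langle u,h\rangle^2\le(Bu)^T\Omega(Bu)=\mathrm{Var}\langle u,X\rangle$. Moreover, $\langle\nabla G(X),h\rangle=g_j'(x_j)/(2AV_j^{1/2})$. Theorem 1 with $\alpha=1/2$ gives

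$$
\|g_j'(x_j)\|_2\le CV_j^{1/2}A^{2/3}\Big[\mathrm{sd}\Big\{\sum_kg_k(x_k)\Big\}\Big]^{1/3}.
$$

The Poincaré inequality in (F1) completes the proof. ∎

### S4. Proof of Theorem 2

We first bound the prediction error by a standard argument that uses no design condition (compare Greenshtein and Ritov (2004)). Constants may now depend on $\sigma_\epsilon$.

Put $b_j(v)=1\{v<\zeta_j\}$, so that $u(\zeta_j)=u(0)+\int_0^1u'(v)b_j(v)\,dv$. Define

$$
E_j^2=\int_0^1\mathrm{Cov}_n\{b_j(v),\epsilon\}^2dv,\qquad
E_{jk}^2=\int_0^1\!\!\int_0^1\big[(\mathrm{Cov}_n-\mathrm{Cov})\{b_j(v),b_k(v')\}\big]^2dv\,dv'.
$$

For fixed $v$ and $v'$, each quantity being squared has sub-Gaussian norm at most $Cn^{-1/2}$. For the first, condition on the scores. The second is bounded by the sum of three absolute centered averages of $[0,1]$-valued variables, so Hoeffding's inequality applies.

By Jensen's inequality, $\mathrm E\exp(cnE_j^2)\le2$ and $\mathrm E\exp(cnE_{jk}^2)\le2$. A union bound shows that all $E_j$ and $E_{jk}$ are at most $C\eta_n$, with probability at least $1-1/n$. On this event, every additive function $u=\sum_ju_j(\zeta_j)$ satisfies

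$$
|\mathrm{Cov}_n(u,\epsilon)|\le C\eta_n\sum_jJ(u_j),\qquad
|\mathrm{Var}_n(u)-\mathrm{Var}(u)|\le C\eta_n\Big\{\sum_jJ(u_j)\Big\}^2. \tag{S.5}
$$

Let $\Delta_j=\tilde f_j-f_j$ and $\Delta=\sum_j\Delta_j(\zeta_j)$, so that $\sum_jJ(\Delta_j)\le2R$. The true components are feasible in (2.2), which gives $\mathrm{Var}_n(\Delta)\le2\,\mathrm{Cov}_n(\Delta,\epsilon+r)$. Hence

$$
\mathrm{Var}_n(\Delta)\le4|\mathrm{Cov}_n(\Delta,\epsilon)|+4\,\mathrm{Var}_n(r).
$$

By (S.5), Markov's inequality and $R\ge1$, we conclude that $\mathrm{Var}(\Delta)=O_p(R^2\eta_n+\delta^2)$.

For any $u\in H^2$, we have $\sup|u'|\le\sqrt2J(u)$ and $|u'(v)-u'(v')|\le J(u)|v-v'|^{1/2}$. Since $\Phi'$ is bounded and Lipschitz, $g_j=\Delta_j\circ\Phi$ satisfies the conditions of Corollary 1 with $a_j=CJ(\Delta_j)$. Thus $A\le CR$, and

$$
\max_j\mathrm{sd}\{\Delta_j(\zeta_j)\}\le CV^{1/2}R^{2/3}\{\mathrm{Var}(\Delta)\}^{1/6}=O_p(\omega_n).
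$$

This proves (i).

By (S.5), the empirical and population standard deviations of $\tilde f_j(\zeta_j)$ differ by at most $CR\eta_n^{1/2}$. This is $O(\omega_n)$, because $V\ge1/2$ and $\eta_n\le1$. Therefore

$$
\max_j\big|\mathrm{sd}_n\{\tilde f_j(\zeta_j)\}-\mathrm{sd}\{f_j(\zeta_j)\}\big|=O_p(\omega_n)=o_p(\kappa).
$$

The quantity $\mathrm{sd}\{f_j(\zeta_j)\}$ is zero outside $S$ and at least $2\kappa$ on $S$. This proves (ii). ∎

### S5. Proof of Proposition 1

Restrict $x$ to the coordinates in $S$, then center and standardize them. The new value of $V_j$ is at most twice the old one. Write $g=\sum_kg_k$ and $\sigma^2=\mathrm{Var}\,g(x)$. Let $p$ be the upper semicontinuous density of $x$, with maximum $p_*=p(v_*)$.

Log-concavity gives $\{p(v)p_*\}^{1/2}\le p\{(v+v_*)/2\}$, so $\mathrm E\{p_*/p(x)\}^{1/2}\le2^s$. The closed convex set $K=\{p\ge e^{-8s}p_*\}$ therefore satisfies $P(x\notin K)\le(2e^{-4})^s<0.1$. By (F1), for every $u\ne0$,

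$$
P\{\langle u,x\rangle>(u^T\Omega u)^{1/2}/4\}\ge1/e-1/4>0.1 .
$$

By separation, $K$ contains every $z$ with $z^T\Omega^{-1}z\le1/16$. In particular, it contains $ue_j$ whenever $|u|\le1/(4V_j^{1/2})$.

Set $t=\beta^{3/2}/(4s)$. For $z\in K$ and every $v$, we have $p\{(1-t)v+tz\}\ge e^{-8st}p(v)$. The density of $(1-t)x+tz$ is thus at most $e^{8st}(1-t)^{-s}p\le Cp$. It follows that

$$
\mathrm E\big[g\{(1-t)x+tz\}-\mathrm Eg(x)\big]^2\le C\sigma^2 .
$$

Compare $z=ue_j$ with $z=0$. All components except the $j$th cancel, so

$$
\mathrm E\big[g_j\{(1-t)x_j+w\}-g_j\{(1-t)x_j\}\big]^2\le C\sigma^2,\qquad|w|\le w_0:=\frac t{4V_j^{1/2}} .
$$

If $v\in I_j$, then $|v|\le\beta^{-1/2}$, and so $|v/(1-t)-v|\le\beta/2$. By (F1), $v/(1-t)$ lies between the $\beta/2$ and $1-\beta/2$ quantiles of $x_j$, where the density is at least $c\beta$. Hence

$$
\int_{I_j}\{g_j(v+w)-g_j(v)\}^2dv\le C_\beta\sigma^2,\qquad|w|\le w_0 .
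$$

Any shift $w$ between two points of $I_j$ is the sum of $M\le C_\beta sV_j^{1/2}$ equal shifts of size at most $w_0$, and the intermediate points stay in $I_j$. Applying Minkowski's inequality and then integrating over $w$ gives

$$
\int_{I_j}\int_{I_j}\{g_j(v)-g_j(v')\}^2dv\,dv'\le C_\beta s^2V_j\sigma^2 .
$$

The density of $x_j$ is at most 1, so $I_j$ has length at least $1/2$, and the result follows. ∎

### S6. Proof of Theorem 3

Since $P(\hat S=S)\to1$, it suffices to study (2.3) with $\hat S$ replaced by $S$. We follow the usual analysis of kernel ridge regression (Caponnetto and De Vito (2007)).

Let $\mathcal H=\mathbb R\oplus\bigoplus_{j\in S}H^\rho$, and write $F(x)=\langle\theta,k_x\rangle$, where $k_x$ represents evaluation at $x$. Then $|\theta|^2\le Cs$ and $|k_x|^2\le Cs$. Let $\mathcal C=\mathrm E\,k_x\otimes k_x$, and let $\hat{\mathcal C}$ be its empirical version.

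We first bound $\mathcal N=\mathrm{tr}\{\mathcal C(\mathcal C+\nu)^{-1}\}$ by a partition argument in the style of Birman and Solomyak (1967). For $m\ge1$, divide $[0,1]$ into at most $2m$ intervals, each with length and $\zeta_j$-probability at most $1/m$. Consider the functions whose derivatives of orders $0,\ldots,\rho-1$ vanish at all left endpoints. They form a subspace of codimension at most $2\rho m$. On this subspace, Taylor's formula gives $\mathrm Eu(\zeta_j)^2\le m^{-2\rho}\|u\|_{H^\rho}^2$.

The $k$th eigenvalue of each diagonal block of $\mathcal C$ is therefore $O(k^{-2\rho})$. Compute $\mathcal N$ in a basis of eigenvectors of these blocks. Concavity of $z\mapsto z/(z+\nu)$ yields $\mathcal N\le Cs\nu^{-1/(2\rho)}=Csn\nu$.

Apply (F3) to $(\mathcal C+\nu)^{-1/2}k_x$. Here $b_n\le Cs\log n/(n\nu)\to0$. Thus $\hat{\mathcal C}+\nu\succeq(\mathcal C+\nu)/2$ with probability tending to one. The normal equations are

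$$
(\hat{\mathcal C}+\nu)(\hat\theta-\theta)=\frac1n\sum_i(\epsilon_i+r_i)k_{x_i}-\nu\theta,
$$

where $x_i$ is the score vector of subject $i$. On the above event, they imply

$$
|\mathcal C^{1/2}(\hat\theta-\theta)|^2\le C\Big\{\Big|(\mathcal C+\nu)^{-1/2}\frac1n\sum_i\epsilon_ik_{x_i}\Big|^2+\frac1n\sum_ir_i^2+\nu|\theta|^2\Big\}.
$$

The right side has expectation at most $C(\sigma_\epsilon^2\mathcal N/n+\delta^2+s\nu)\le C'(s\nu+\delta^2)$. This proves (i). Part (ii) follows from Proposition 1. ∎

### S7. Proof of Theorem 4

Put $v=(\mathcal K+\lambda_d)^{-1/2}X$, so that $\mathrm E|v|^2=N_d$. Taking $q=\log n$ in (F2) gives $\mathrm E\max_{i\le n}|v_i|^2\le CN_d\log^2n$. By (F3), there is $\varepsilon_n=o_p(1)$ such that, for all $u$,

$$
|\langle(\hat{\mathcal K}-\mathcal K)u,u\rangle|\le\varepsilon_n\{\langle\mathcal Ku,u\rangle+\lambda_d|u|^2\}. \tag{S.6}
$$

Applying (S.6) on the span of $\phi_1,\ldots,\phi_d$ shows that $\hat\lambda_d\ge(1-2\varepsilon_n)\lambda_d$. Now take $u=\sum_{j\le d}c_j\hat\phi_j/\hat\lambda_j^{1/2}$. Then $\langle\hat{\mathcal K}u,u\rangle=|c|^2$ and $\langle\mathcal Ku,u\rangle=c^T\Omega c$. When $\varepsilon_n<1/2$, (S.6) gives

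$$
\big||c|^2-c^T\Omega c\big|\le\varepsilon_n\{c^T\Omega c+|c|^2/(1-2\varepsilon_n)\}.
$$

This proves (i). In particular, with probability tending to one, Assumption A holds conditionally on the auxiliary sample, with $V\le2$.

For each $j\in S$, the eigenvalue $\lambda_j$ is fixed and simple. Hence $|\hat\lambda_j-\lambda_j|+|\hat\phi_j-\phi_j|=O_p(n^{-1/2})$ for a suitable sign of $\hat\phi_j$ (Bosq (2000), Chapter 4). The sign does not affect the procedure, because it only reflects $\zeta_j$ about $1/2$.

The functions $f_j\circ\Phi$ are Lipschitz. Therefore (2.1) holds conditionally with $\delta=O_p(n^{-1/2})$, and (C2) holds with a fixed $c_f>0$ with probability tending to one. Conditions (C1) and (C3) hold for large $n$. Since $d\le2N_d=o(n)$,

$$
\omega_n=O_p\{\log n\,(\log n/n)^{1/12}\}=o_p(\kappa).
$$

Theorems 2 and 3, applied conditionally, prove (ii). ∎
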